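# Second-Order Kuhn-Tucker Points of Separable Polynomial Programs over Polymatroid Bases in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming solves nonconvex allocation problems with tables whose length grows as a power of the inverse accuracy. Differential dynamic programming avoids the tables but needs a good initial guess. This paper gives a descending price algorithm that needs neither, for separable costs on the base polytope of a supermodular function. No convexity is assumed, and there may be exponentially many constraints. For continuously differentiable piecewise quadratic costs, the algorithm finds a point satisfying the first- and second-order Kuhn-Tucker conditions in strongly polynomial oracle time. For polynomial costs of any degree, a modification satisfies these conditions within $\varepsilon$ in oracle time polynomial in the input length and $\log(1/\varepsilon)$. If a small random linear term is added to the costs, then with high probability Newton's method converges R-quadratically from the output to a strict local minimizer of the perturbed problem.

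## 1. Introduction

The allocation of resources among many activities is the first model problem of dynamic programming [3, 12]. With nonconvex costs its global solution is NP-hard, even under a single budget constraint [17]. Ohno [15] proposed differential dynamic programming (D.D.P.) for a class of nonlinear programs containing it. His algorithm works with the Kuhn-Tucker conditions in place of value tables, and converges R-quadratically near a regular solution. He left open how to reach such a neighbourhood efficiently, noting that a coarse table is expensive, and asked for a global stabilization.

Global convergence by itself can be obtained by line searches; see Xu and Shames [22] for a recent D.D.P. method. An efficient bound is a different matter. For general quadratic programs, approximate Kuhn-Tucker points can be found in time polynomial in $1/\varepsilon$ [23]. Fearnley, Goldberg, Hollender and Savani [5] showed that the exact problem is CLS-complete, so a bound polynomial in $\log(1/\varepsilon)$ is not expected. Finding a local minimizer is NP-hard [2]. Every quadratic objective becomes separable after variables and linear equations are added, so a positive result must restrict the constraints.

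The standard constraints of allocation theory are those of polymatroids. For convex costs this case was settled by Fujishige [6], Groenevelt [10] and Hochbaum [11]. For nonconvex costs the closest results concern one budget constraint. Moré and Vavasis [14] treated concave costs, and Vavasis [21] found local minimizers for indefinite quadratic costs in $O(N\log^2N)$ steps, where $N$ is the number of activities. In both cases each marginal cost is monotone. In the discrete setting, best responses converge quickly in matroid congestion games [1], but the bound grows with the number of units allocated. We know of no earlier bound polynomial in $N$ and $\log(1/\varepsilon)$ for general quartic costs, even with one budget constraint.

The purpose of this paper is to prove such a bound for all polynomial costs and all polymatroid base polytopes, including the second-order conditions. With nonmonotone marginal costs, each activity has several responses to one price. The allocations with equal marginal costs then form a path that may turn back many times, as in the mountain climbing problem [9]. We avoid this path. The price is only lowered, and each activity is confined to a shrinking interval. A covering condition on the intervals guarantees that no choice has to be undone. For convex costs the method reduces to the known monotone algorithm [6, 7]. The covering condition and the rule that preserves it are the new elements.

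Section 2 states the problem, and Section 3 proves the basic lemmas. Section 4 gives the algorithm. Section 5 makes its work polylogarithmic in the number of pieces, and Section 6 combines it with Newton's method. Section 7 contains examples, and Section 8 the convergence proofs.

## 2. Kuhn-Tucker Conditions

Let $E=\{1,\dots,N\}$ be the set of activities, and write $x(S)=\sum_{n\in S}x_n$. Consider

$$\text{(P)}\qquad \text{minimize } \sum_{n\in E}c_n(x_n)\quad\text{subject to}\quad x(S)\ge b(S)\ \ (S\subset E),\qquad x(E)=b(E).$$

Throughout, it is assumed that

**(C₁)** $b$ is rational valued, $b(\emptyset)=0$, and $b(S)+b(U)\le b(S\cup U)+b(S\cap U)$ for all $S,U$.

The feasible region $B$ is the base polytope of $b$. It is nonempty, and on it $b(\{n\})\le x_n\le b(E)-b(E\setminus\{n\})$. Examples are a budget with bounds on the variables, a budget with nested or tree-structured sub-budgets, and the supplies with which a set of sources can meet fixed demands in a capacitated network [7, 12].

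The function $b$ is given by an evaluation oracle. A submodular function can be minimized, and its largest minimizer found, in strongly polynomial oracle time [13, 19]. We call this one *submodular minimization*.

A point $x\in B$ is called a *second-order Kuhn-Tucker point* if there are a chain $\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_q=E$, with blocks $E_j=Z_j\setminus Z_{j-1}$, and prices $\lambda_1\ge\dots\ge\lambda_q$ such that for every $j$

$$x(Z_j)=b(Z_j),\tag{2.1}$$

$$c_n'(x_n)=\lambda_j\quad(n\in E_j),\tag{2.2}$$

$$\sum_{n\in E_j}c_n''(x_n)\,d_n^2\ge0\quad\text{whenever } d(E_j)=0.\tag{2.3}$$

At a breakpoint of a piecewise quadratic cost, $c_n''(x_n)$ stands for one of the two one-sided values, chosen independently of $d$.

The multiplier of the constraint for $Z_j$ ($j<q$) is $\lambda_j-\lambda_{j+1}\ge0$. Thus (2.1) and (2.2) give the first-order conditions. Condition (2.3) implies the usual second-order necessary condition, which is the one used in [15]: the Hessian is positive semidefinite on the null space of the active constraints.

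An *$\varepsilon$-solution* is defined in the same way, with an error of at most $\varepsilon$ in (2.2) and with right-hand side $-\varepsilon\sum_{n\in E_j}d_n^2$ in (2.3). Feasibility and (2.1) remain exact.

## 3. Brackets

### Critical sets

For $y\in R^N$ put $s_y(S)=y(S)-b(S)$. This function is submodular. Call $y$ a *supply* if $s_y\ge0$, and call $S$ *tight* if $s_y(S)=0$. For $k\in E$ define

$$\sigma_y(k)=\min\{s_y(S):\ k\in S\subset E\}.$$

The minimizers are closed under union. Let $C_y(k)$ be the largest one. The subscript $y$ is omitted when it is clear. The next lemma is standard; part (ii) is Topkis's monotonicity [20].

**Lemma 1.**

(i) If $i\in C(k)$, then $C(i)\subset C(k)$. If $y$ is a supply, every tight set is contained in $C(k)$.

(ii) If $y'\le y$, then $\sigma_{y'}(k)\le\sigma_y(k)$ and $C_{y'}(k)\supset C_y(k)$.

(iii) If $y$ is a supply and $y_k$ is lowered by $t\le\sigma(k)$, the result is a supply. Moreover $\sigma(k)$ falls by $t$ and $C(k)$ is unchanged.

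*Proof.* Put $U=C_y(k)$. If $s_y(S)\le s_y(S\cap U)$, submodularity gives $s_y(S\cup U)\le s_y(U)$, so $S\subset U$. This applies to $S=C(i)$ when $i\in U$, and to a tight set $S$ when $y$ is a supply. Hence (i) holds.

The first claim of (ii) is clear. With $U'=C_{y'}(k)$,

$$s_{y'}(U\cup U')-s_{y'}(U')\le s_y(U\cup U')-s_y(U')\le s_y(U)-s_y(U\cap U')\le0,$$

so $U\subset U'$. In (iii), the slack of every set containing $k$ falls by $t$, and no other slack changes. ∎

### Troughs

Write $a_n=c_n'$ for the marginal cost, and suppose for the present that

**(C₂)** Each $a_n$ is continuous and piecewise linear on $R$, with finitely many pieces and rational data. Its two unbounded pieces have positive slopes.

The last requirement is harmless, since $B$ is bounded. The closed linear pieces are called *segments*, and the breakpoints *nodes*. The *height* of a node $t$ is $a_n(t)$.

A *trough* of activity $n$ at price $\beta$ is an interval $I=[l,r]$ or $I=(-\infty,r]$ such that

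- $a_n\le\beta$ on $I$, with equality at the finite end points;
- $r$ lies on a segment of nonnegative slope.

The second property is automatic unless $I$ is a single point. The length of $I$ is $|I|$. Its *bottom* is $\operatorname{bot}I=\inf_I a_n$, which is $-\infty$ if $I$ is unbounded.

A trough is a *valley* if it has nonempty interior and $a_n<\beta$ there. For a valley, let $\kappa_n>0$ be the slope of $a_n$ just left of $r$. For a bounded valley, let $-\theta_n<0$ be the slope just right of $l$.

Suppose that a supply $y$ and a set $Z$ of *frozen* activities are given. The other activities are *active*. Suppose that each active $n$ has a trough $I_n$ at price $\beta$ with right end $y_n$. An active $k$ is *blocked* if $I_k$ is bounded and

$$\sigma(k)\le|I_k|.$$

In words, $y_k$ meets a constraint no later than it reaches the left end of its trough. We say that $k$ *covers* an active $n$ if

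$$k\text{ is blocked},\qquad n\in C(k),\qquad \operatorname{bot}I_k\ge\operatorname{bot}I_n.$$

These data form a *bracket at price $\beta$* if

**(B₁)** $Z$ is the last member of a chain for which $y$ satisfies (2.1)–(2.3), with nonincreasing prices that are all at least $\beta$;

**(B₂)** every active activity with a bounded trough is covered.

The empty set satisfies (B₁). If $Z=E$, then $y$ is a second-order Kuhn-Tucker point.

Three facts will be used repeatedly. A blocked activity covers itself. Covering is transitive, by Lemma 1(i). If $y$ decreases while $I_k$ and $I_n$ are unchanged, then $k$ continues to cover $n$, by Lemma 1(ii).

**Lemma 2 (freezing).** In a bracket, let an active $k$ satisfy one of the following, where $G=C(k)\setminus Z$:

(a) $\sigma(k)=0$;

(b) $k$ is blocked and $\operatorname{bot}I_k=\beta$;

(c) all active troughs are valleys, $\sigma(k)=|I_k|$, and

$$\frac1{\theta_k}\ge\sum_{n\in G\setminus\{k\}}\frac1{\kappa_n}.\tag{3.1}$$

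Then lowering $y_k$ by $\sigma(k)$ and freezing $G$ as a new block with price $\beta$ gives a bracket.

*Proof.* By Lemma 1, $Z\subset C(k)$, the new $y$ is a supply, and $C(k)$ becomes tight. In each case $a_k$ equals $\beta$ at the new $y_k$. Hence (2.1) and (2.2) hold for the new block.

In cases (a) and (b), every $y_n$ with $n\in G$ lies on a segment of nonnegative slope, so (2.3) holds. In case (c), $y_k$ moves to the left end of its valley. If $d(G)=0$, the Cauchy–Schwarz inequality and (3.1) give

$$\theta_kd_k^2=\theta_k\Big(\sum_{G\setminus\{k\}}d_n\Big)^2\le\theta_k\Big(\sum_{G\setminus\{k\}}\frac1{\kappa_n}\Big)\sum_{G\setminus\{k\}}\kappa_nd_n^2\le\sum_{G\setminus\{k\}}\kappa_nd_n^2 .$$

This is (2.3).

For (B₂), let $n$ remain active and let $i$ have covered it. If $i\in C(k)$, then $n\in C(i)\subset C(k)$, a contradiction. So $i$ remains active and still covers $n$. ∎

The next lemma decides which way to go when the price falls to a peak of a marginal cost.

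**Lemma 3 (splitting).** In a bracket, let $t$ be an interior point of $I_i$ with $a_i(t)=\beta$. Let $I'$ and $I''$ be the closed parts of $I_i$ to the left and right of $t$. Replace $I_i$ by $I''$ if

(α) $\sigma(i)\le|I''|$, or

(β) some $k\ne i$ covers $i$ and has $\operatorname{bot}I_k\ge\operatorname{bot}I''$.

Otherwise replace $I_i$ by $I'$ and lower $y_i$ to $t$. The result is a bracket.

*Proof.* Both parts are troughs, with bottoms at least $\operatorname{bot}I_i$. If $y_i$ is lowered, then $\sigma(i)>|I''|$, so $y$ remains a supply. Condition (B₁) is unaffected, and coverings not involving $i$ persist. It remains to consider $i$ and the activities that it covered.

In case (α), $i$ is blocked afterwards and its bottom has not fallen. It covers itself and everything it covered before.

In case (β), $k$ covers $i$ afterwards. By transitivity, $k$ also covers everything that $i$ covered.

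Suppose that $I'$ is chosen. If $i$ was blocked, then $\sigma(i)$ and $|I_i|$ both fall by $|I''|$, and $C(i)$ is unchanged. Thus $i$ stays blocked and covers what it covered before.

If $i$ was not blocked, it covered nothing. If $I_i$ was unbounded, so is $I'$, and no cover is needed. Otherwise some $k\ne i$ covered $i$. Since (β) fails,

$$\operatorname{bot}I_i\le\operatorname{bot}I_k<\operatorname{bot}I''.$$

Therefore $\operatorname{bot}I'=\operatorname{bot}I_i$, and $k$ still covers $i$. ∎

## 4. Descending Price Algorithm

Suppose that all active troughs are valleys at price $\beta$. Let $\beta_0<\beta$ be the greatest height of a node interior to one of them, or $-\infty$ if there is no such node.

As the price $\gamma$ falls from $\beta$ to $\beta_0$, let the ends of each valley slide inward along their segments. Denote the resulting intervals by $I_n(\gamma)$. They are valleys for $\gamma>\beta_0$ and troughs for $\gamma=\beta_0$. Their ends are affine in $\gamma$, and their bottoms do not change. Let $y(\gamma)$ consist of their right ends and the frozen values, and put $\sigma_\gamma=\sigma_{y(\gamma)}$.

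**Descending price algorithm.**

*Step 0.* Choose $\beta$ above all node heights, and so large that the solutions $y_n$ of $a_n(y_n)=\beta$ form a supply. It suffices that $y_n\ge b(E)-b(E\setminus\{n\})$ for all $n$. Put $Z=\emptyset$ and $I_n=(-\infty,y_n]$.

*Step 1.* While an active trough has an interior node of height $\beta$, split it there by Lemma 3.

*Step 2.* While an active $k$ satisfies (a), (b) or (c), freeze by Lemma 2. If $Z=E$, return $y$.

*Step 3.* Lower the price from $\beta$ as far as possible, but not below $\beta_0$, while keeping

$$\sigma_\gamma(k)\ge0\quad\text{for every active }k,\tag{4.1}$$

$$\sigma_\gamma(k)\le|I_k(\gamma)|\quad\text{for every }k\text{ blocked at price }\beta.\tag{4.2}$$

Call the new price $\beta$, update $y$ and the troughs, and go to Step 1.

**Theorem 1.** Suppose that (C₁) and (C₂) hold, and let $T$ be the total number of nodes. The algorithm returns a second-order Kuhn-Tucker point of (P) after at most $T+N$ executions of Step 3. It uses $O((T+N)N^2)$ submodular minimizations and runs in strongly polynomial oracle time.

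The proof is given in Section 8. No regularity is required. Heights may coincide, costs may have linear pieces, and the active constraints may be dependent.

## 5. Modified Descending Price Algorithm

A smooth marginal cost can be approximated by a piecewise linear one, but the number of nodes then grows as a power of $1/\varepsilon$. The nodes must therefore be skipped rather than visited. This is possible because (B₂) can be tested without knowing how the troughs were obtained.

A *stage search* takes one activity and a range of consecutive node indices. It returns the highest and the lowest node in that range, with their coordinates. The slopes of the unbounded segments are given. Suppose that

**(C₃)** Each activity has at most $K$ nodes, where $K\ge2$. All heights are distinct integers in $(-H,H)$, and the integer $H\ge2$ is a valid price in Step 0.

Given a node of height below $\gamma$, bisection with $O(\log K)$ stage searches finds the valley at price $\gamma$ that contains it, together with its bottom and its end segments.

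**Modified algorithm.** Perform Steps 0–2 with $\beta=H$. Then repeat the following phase until $Z=E$. Each phase starts from a bracket at an integer price $\beta$ in which all troughs are valleys.

*Step A.* In each active valley with interior nodes, choose the median one as its *anchor*. If there are no anchors, finish by the algorithm of Section 4.

*Step B.* For an integer $\gamma\le\beta$, define a trial state $W(\gamma)$. It keeps the frozen data. An anchored activity takes the valley at price $\gamma$ that has its anchor in the interior. An active activity without an anchor has an unbounded valley with no interior node, and its right end slides to price $\gamma$.

Call $\gamma$ *good* if all these valleys exist and $W(\gamma)$ is a bracket. Then $\beta$ is good and $-H$ is not. By bisection, find a good $\gamma$ such that $\gamma-1$ is not good.

*Step C.* Adopt $W(\gamma)$. Run the algorithm of Section 4 from Step 2, without letting the price fall below $\gamma-1$. End the phase after Steps 1 and 2 at price $\gamma-1$.

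The good prices need not form an interval. Step B only maintains a good upper end and a lower end that is not good.

**Theorem 2.** Under (C₁)–(C₃), the modified algorithm returns a second-order Kuhn-Tucker point in $O(N\log K)$ phases. It uses $O(N^2\log^2K\,\log H)$ stage searches and $O(N^2(N+\log H)\log K)$ submodular minimizations. Its other work is polynomial in $N$, $\log K$, $\log H$ and the length of the numbers read.

The proof is given in Section 8. For smooth costs, translate and scale the variables so that

**(C₄)** $B\subset(0,1)^N$. Each $c_n$ is twice differentiable on $[0,1]$, with $|c_n'|\le L$ and $|c_n''|\le L$, and $c_n''$ is $L$-Lipschitz, where $L\ge1$.

Given a rational $\varepsilon\in(0,1/2]$, put $K=\lceil4L/\varepsilon\rceil$ and $\eta=\varepsilon/(4K)$. For $j=0,\dots,K$, give activity $n$ a node at $j/K$ with height

$$v_{nj}=\eta\left(\Big\lfloor\frac{c_n'(j/K)}{\eta}\Big\rfloor+\frac{(n-1)(K+1)+j}{N(K+1)}\right).\tag{5.1}$$

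The second term only breaks ties. The table (5.1) is never stored.

**Corollary 1.** Under (C₁) and (C₄), an $\varepsilon$-solution of (P) can be found with $O(N^2\log^3(NL/\varepsilon))$ stage searches on (5.1) and a number of submodular minimizations polynomial in $N$ and $\log(L/\varepsilon)$. If the $c_n$ are polynomials given by their lists of rational coefficients, the whole computation takes oracle time polynomial in the input length and $\log(1/\varepsilon)$.

*Proof.* Let $a_n$ interpolate (5.1) linearly and have slope one outside $[0,1]$. The heights are distinct multiples of $\eta/(N(K+1))$. In this unit (C₃) holds, with $K+1$ nodes for each activity and $\log H=O(\log(NL/\varepsilon))$.

Since $|v_{nj}-c_n'(j/K)|<\eta$, we have $|a_n-c_n'|\le\eta+L/K\le\varepsilon$ on $[0,1]$. The slope of each segment in $[0,1]$ differs from $c_n''$ on that segment by at most $2\eta K+L/K\le\varepsilon$. Hence the point given by Theorem 2 for the $a_n$ is an $\varepsilon$-solution of (P).

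For polynomial costs, $\log L$ is polynomially bounded. Locating the roots of $c_n''$ relative to the grid, by Sturm sequences, divides the indices into at most $\deg c_n+1$ runs on which $c_n'$ is monotone. Within a run, the highest node is the last one at which the integer part in (5.1) is greatest. The lowest is the first one at which it is least. Both are found by bisection, so a stage search takes polynomial time. ∎

**Remark 1.** A stage search involves one function of one variable. Thus, for any costs satisfying (C₄), the activities need to report only a number of values polynomial in $N$ and $\log(L/\varepsilon)$. This holds however often their marginal costs oscillate.

## 6. Combination with Newton's Method

At a degenerate point the conditions of Section 2 need not imply local optimality. A small random linear term removes this difficulty, and the precision then needed has only polynomially many digits.

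Extend each $c_n$ to $R$ with constant second derivative on either side of $[0,1]$. Let (P$_p$) be the problem with costs $c_n(x_n)+p_nx_n$. For $\delta,\zeta\in(0,1]$, put

$$\Lambda=8NL,\qquad\tau=\zeta\Big(\frac{\delta}{8N\Lambda^2}\Big)^N,\qquad\varepsilon_0=\frac{\tau^2}{\Lambda^2}.\tag{6.1}$$

Thus $\log(1/\varepsilon_0)=O(N\log(2NL/\delta)+\log(1/\zeta))$.

**Theorem 3.** Suppose that (C₁) and (C₄) hold, and let $p$ be uniform on $[-\delta,\delta]^N$. With probability at least $1-\zeta$, the following holds for every $\varepsilon\le\varepsilon_0$ and every $\varepsilon$-solution $(x,\lambda)$ of (P$_p$). Newton's method for the equations (2.1), (2.2) of its chain, started at $(x,\lambda)$, converges R-quadratically. The $x$-component $x^*$ of its limit is a strict local minimizer of (P$_p$), and $\|x-x^*\|_2\le2\sqrt N\,\varepsilon/\tau$.

The proof is given in Section 8. Applying Corollary 1 with accuracy $\varepsilon/2$, to $p$ rounded within $\varepsilon/2$, gives the following.

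**Corollary 2.** Under the assumptions of Theorem 3, let the costs be polynomials as in Corollary 1. With probability at least $1-\zeta$, a feasible point within distance $\rho$ of a strict local minimizer of (P$_p$) is found in oracle time polynomial in the input length and $\log(1/(\delta\zeta\rho))$. Together with its prices, this point lies in the domain of quadratic convergence of Newton's method.

The dependence on $\delta$ is logarithmic, so the perturbation may be exponentially small.

## 7. Examples

**Example 1.** Let $x_1+x_2=9/2$ and $x\ge0$, with

$$a_1(t)=\begin{cases}2t,&t\le2,\\6-t,&2\le t\le6,\\2t-12,&t\ge6,\end{cases}\qquad a_2(t)=\begin{cases}6t,&t\le1/2,\\4-2t,&1/2\le t\le1,\\6t-4,&t\ge1.\end{cases}$$

At price 4 we have $y=(8,4/3)$, and $I_1$ splits at $t=2$. Since $\sigma(1)=29/6\le6$, rule (α) keeps $[2,8]$.

At price 3, $I_2$ splits at $t=1/2$. Its right part has length $2/3<\sigma(2)=7/6$. The bottom of this part is 2, which exceeds $\operatorname{bot}I_1=0$. So the left part is chosen.

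At price $9/5$, activity 1 satisfies (c), and the algorithm returns $x=(21/5,\,3/10)$. The second derivatives there are $-1$ and $6$. This is a strict local minimizer at which one cost is concave.

**Example 2.** The results do not extend to costs on the arcs of a flow network, unless every problem in PLS is solvable in polynomial time.

Take a graph with positive integer weights $w$ and oriented incidence matrix $D$. Impose $g+Df=x$ and $-1\le x\le1$. These are flow constraints, with $x_v$ and $g_v$ on two arcs joining $v$ to an extra node. For $t>0$ put $Q=(I+tD\operatorname{Diag}(w)D^T)^{-1}$, and minimize

$$\tfrac12\sum_vg_v^2+\sum_e\frac{f_e^2}{2tw_e}-\tfrac12\sum_v\Big(Q_{vv}+\frac t4\Big)x_v^2 .$$

Eliminating $g$ and $f$ leaves $\frac12\sum_{u\ne v}Q_{uv}x_ux_v-\frac t8\sum_vx_v^2$. For $u\ne v$ we have $Q_{uv}=tw_{uv}+O(t^2)$. So a $t$ of polynomial length gives $\sum_{u\ne v}|Q_{uv}-tw_{uv}|<t/4$ for every $v$.

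The second-order necessary condition forces $x_v=\pm1$. The first-order condition then gives $\sum_uw_{uv}x_ux_v<1/2$, so this integer is at most zero. Hence $x$ is a locally maximal cut, and finding one is PLS-complete [18].

## 8. Convergence Proofs

**Proof of Theorem 1.** Step 0 gives a bracket, since no trough is bounded. Steps 1 and 2 preserve brackets by Lemmas 3 and 2.

We first check that all troughs are valleys when Step 3 begins. After Step 1 no trough has an interior node of height $\beta$. If $a_n=\beta$ at another interior point, that point lies on a horizontal segment, which must contain the whole trough. So a trough that is not a valley is bounded and has bottom $\beta$. By (B₂) it is covered by a blocked $k$ with bottom $\beta$, and this $k$ satisfies (b). No such trough survives Step 2.

Step 3 preserves brackets. By (4.1), every set containing an active activity has nonnegative slack, and the slacks of subsets of $Z$ do not change. By (4.2), blocked activities stay blocked. The bottoms are unchanged and the sets $C(k)$ only grow, so every covering persists. The step ends at a finite price $\beta'$, because the slack of $E$ falls at a constant positive rate.

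We claim that if $\beta'>\beta_0$, then some $k$ satisfies (a) or (c) at $\beta'$. All troughs are valleys there, and (4.1) or (4.2) fails just below $\beta'$. If (4.1) fails for $k$, then $\sigma_{\beta'}(k)=0$, which is (a).

If (4.2) fails for $k$, then $\sigma_{\beta'}(k)=|I_k(\beta')|$. Let $U$ be the set $C(k)$ at price $\beta'$. For $\gamma$ slightly below $\beta'$,

$$s_{y(\gamma)}(U)\ge\sigma_\gamma(k)>|I_k(\gamma)|.$$

The outer expressions agree at $\beta'$. The left one falls at rate $\sum_{n\in U\setminus Z}1/\kappa_n$, and the right one at rate $1/\kappa_k+1/\theta_k$. Hence (3.1) holds strictly, and the claim is proved.

Consequently, each execution of Step 3 either is followed by a freezing or ends at $\beta_0$. In the latter case, some node is no longer interior to its trough after the next Step 1. Troughs are nested, so this happens at most $T$ times. There are at most $N$ freezings. Thus the algorithm stops with $Z=E$ after at most $T+N$ executions of Step 3.

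It remains to count the work. There are at most $T$ splittings. Before each splitting or freezing, all $\sigma(k)$ and $C(k)$ are obtained by $N$ submodular minimizations. In Step 3, $\sigma_\gamma(k)$ is concave and piecewise linear in $\gamma$. Its largest minimizers are nested by Lemma 1(ii), so it has at most $N$ pieces. These are found with $O(N)$ minimizations by successively intersecting supporting lines [4]. The total is $O((T+N)N^2)$.

Finally, every price reached is a node height or the unique solution of a linear equation. That equation says that a sum of trough ends over $U\setminus Z$ equals $b(U)-b(Z)$. It involves only segments of the input and two values of $b$. Hence the lengths of the numbers do not accumulate, and the algorithm is strongly polynomial. ∎

**Proof of Theorem 2.** A state is adopted only if it is a bracket, and stopping Step 3 early preserves brackets. So the output is a second-order Kuhn-Tucker point. The troughs are nested throughout.

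Consider a phase in which nothing is frozen. It ends with a bracket of valleys at price $\gamma-1$. If every anchor were interior to its new valley, this bracket would be $W(\gamma-1)$, and $\gamma-1$ would be good. Therefore some activity has lost its anchor. Its new valley lies on one side of that anchor, so its number of interior nodes is at least halved. This can happen at most $1+\log_2K$ times for each activity. At most $N$ phases contain a freezing. Hence there are $O(N\log K)$ phases.

Each phase tests $O(\log H)$ prices. A test takes $O(N\log K)$ stage searches to construct the valleys. It then takes $N$ submodular minimizations to check that $y$ is a supply and that (B₂) holds.

In Step C no height lies strictly between $\gamma-1$ and $\gamma$, and at most one node is split. Every execution of Step 3 either reaches $\gamma-1$ or is followed by a freezing. In the final run without anchors, every execution is followed by a freezing. So there are $O(N\log K)$ executions in all, each using $O(N^2)$ minimizations and $O(N)$ searches. Adding these counts proves the theorem. ∎

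**Proof of Theorem 3.** Norms are Euclidean. Fix a chain; there are at most $N^N$ chains. The pairs $w=(x,\lambda)$ satisfying (2.1) form an affine space of dimension $N$. On it define

$$\Psi_n(w)=\lambda_j-c_n'(x_n)\qquad(n\in E_j).$$

Equation (2.2) for (P$_p$) reads $\Psi(w)=p$. The derivative $D\Psi$ has norm at most $\sqrt N+L$ and is $L$-Lipschitz. An $\varepsilon$-solution with this chain satisfies

$$\|\Psi(w)-p\|\le\sqrt N\,\varepsilon\le\tau^2.$$

It lies in the set $\Omega$ of pairs with $x\in[0,1]^N$ and all $|\lambda_j|\le L+2$. This set has diameter at most $\Lambda$.

Call $w\in\Omega$ *bad* if one of the following holds:

1. the least singular value of $D\Psi(w)$ is at most $\tau$;
2. $|\lambda_j-\lambda_{j+1}|\le\tau$ for some $j$;
3. $|x(S)-b(S)|\le\tau$ for some $S$ that is not a union of blocks.

We bound the volume of the set of $p$ within $\tau^2$ of the image of a bad point, by the covering argument of Sard's theorem.

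Take a cube of side $\tau$ and a point $w_0$ in it. Every $p$ within $\tau^2$ of the image of the cube satisfies

$$\|p-\Psi(w_0)\|\le(\sqrt N+L)\sqrt N\,\tau+\tau^2\le\Lambda\tau.$$

These $p$ have volume at most $(2\Lambda\tau)^N$. If $w_0$ is of type 1, then along the corresponding left singular vector the bound improves to

$$(\sqrt N+LN/2+1)\tau^2\le\Lambda\tau^2,$$

and the volume is at most $(2\Lambda\tau)^N\tau$. The set $\Omega$ is covered by $(2\Lambda/\tau)^N$ cubes. So type 1 contributes at most $(4\Lambda^2)^N\tau$.

Each condition of type 2 or 3 defines a slab of width less than $3\tau$. For type 3, take $u\in S$ and $v\notin S$ in one block; then $x(S)$ changes at rate $1/\sqrt2$ along the unit vector $(e_u-e_v)/\sqrt2$. The part of $\Omega$ in such a slab is covered by $3(2\Lambda/\tau)^{N-1}$ cubes aligned with it. Each slab therefore also contributes at most $(4\Lambda^2)^N\tau$.

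There are at most $N+2^N$ slabs. Hence the probability that some $\varepsilon$-solution is bad is at most

$$N^N(1+N+2^N)\frac{(4\Lambda^2)^N\tau}{(2\delta)^N}\le\Big(\frac{8N\Lambda^2}{\delta}\Big)^N\tau=\zeta.$$

Now let $w$ be an $\varepsilon$-solution that is not bad. We use the Newton–Kantorovich theorem [16, 12.6.2] in the following form. If $D\Psi$ is $L$-Lipschitz, $\|D\Psi(w)^{-1}\|\le1/\tau$, the first Newton step has length at most $h$, and $Lh/\tau<1/2$, then the iterates converge R-quadratically to a solution $w^*$ with $\|w^*-w\|\le2h$. Here $h=\sqrt N\,\varepsilon/\tau$. By (6.1),

$$Lh/\tau\le\frac1{64},\qquad 2h\le\frac{\tau}{32NL}.\tag{8.1}$$

At $w$ the price gaps, and the slacks of the sets that are not unions of blocks, exceed $\tau$. By (8.1) they are positive at $w^*$. The slack of a union of blocks is fixed by (2.1). Hence $x^*\in B$, and all inequality constraints of the chain have positive multipliers.

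Consider the Hessian at $x$, restricted to $\{d:\ d(E_j)=0\text{ for all }j\}$. Let $\mu$ be an eigenvalue with unit eigenvector $d$. Then $c_n''(x_n)d_n=\mu d_n+\nu_j$ on $E_j$ for some numbers $\nu_j$, so $D\Psi(w)(d,\nu)=-\mu d$. Since $w$ is not of type 1, $|\mu|>\tau$. Since $\mu\ge-\varepsilon>-\tau$, it follows that $\mu>\tau$. By (8.1), the restricted Hessian at $x^*$ is positive definite.

Thus $x^*$ satisfies the second-order sufficient conditions, with strict complementarity, for the problem that has only the constraints of the chain [8]. It is a strict local minimizer of that problem. That problem's feasible region contains $B$, so $x^*$ is a strict local minimizer of (P$_p$). ∎

## 9. Conclusion

For separable polynomial costs on a polymatroid base polytope, the first- and second-order Kuhn-Tucker conditions can be met in time polynomial in the number of digits. No initial guess is needed, and the price is never raised. After an arbitrarily small random linear perturbation, the output lies with high probability in the domain of quadratic convergence of a strict local minimizer. For this class, this provides the kind of initial guess asked for in [15].

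The results do not cover the nonseparable objectives or general nonlinear constraints of [15], and they make no claim of global optimality. For a degenerate unperturbed problem, only the necessary conditions are guaranteed. For nonpolynomial smooth costs the method needs global searches in one variable. Whether pointwise evaluations alone can give a bound polynomial in $N$ and $\log(1/\varepsilon)$ is not settled here, even for one budget constraint.

## References

[1] Ackermann, H., Röglin, H. and Vöcking, B.: On the Impact of Combinatorial Structure on Congestion Games, *J. ACM* 55, Article 25 (2008).

[2] Ahmadi, A. A. and Zhang, J.: On the Complexity of Finding a Local Minimizer of a Quadratic Function over a Polytope, *Math. Programming* 195, 783–792 (2022).

[3] Bellman, R. and Dreyfus, S.: *Applied Dynamic Programming*, Princeton Univ. Press, 1962.

[4] Eisner, M. J. and Severance, D. G.: Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases, *J. ACM* 23, 619–635 (1976).

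[5] Fearnley, J., Goldberg, P. W., Hollender, A. and Savani, R.: The Complexity of Computing KKT Solutions of Quadratic Programs, *Proc. STOC* (2024); arXiv:2311.13738.

[6] Fujishige, S.: Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector, *Math. Oper. Res.* 5, 186–196 (1980).

[7] Fujishige, S.: *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[8] Fiacco, A. V. and McCormick, G. P.: *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.

[9] Goodman, J. E., Pach, J. and Yap, C. K.: Mountain Climbing, Ladder Moving, and the Ring-Width of a Polygon, *Amer. Math. Monthly* 96, 494–510 (1989).

[10] Groenevelt, H.: Two Algorithms for Maximizing a Separable Concave Function over a Polymatroid Feasible Region, *European J. Oper. Res.* 54, 227–236 (1991).

[11] Hochbaum, D. S.: Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems, *Math. Oper. Res.* 19, 390–409 (1994).

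[12] Ibaraki, T. and Katoh, N.: *Resource Allocation Problems: Algorithmic Approaches*, MIT Press, 1988.

[13] Iwata, S., Fleischer, L. and Fujishige, S.: A Combinatorial Strongly Polynomial Algorithm for Minimizing Submodular Functions, *J. ACM* 48, 761–777 (2001).

[14] Moré, J. J. and Vavasis, S. A.: On the Solution of Concave Knapsack Problems, *Math. Programming* 49, 397–411 (1991).

[15] Ohno, K.: Differential Dynamic Programming for Solving Nonlinear Programming Problems, *J. Oper. Res. Soc. Japan* 21, No. 3 (1978).

[16] Ortega, J. M. and Rheinboldt, W. C.: *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[17] Sahni, S.: Computationally Related Problems, *SIAM J. Comput.* 3, 262–279 (1974).

[18] Schäffer, A. A. and Yannakakis, M.: Simple Local Search Problems That Are Hard to Solve, *SIAM J. Comput.* 20, 56–87 (1991).

[19] Schrijver, A.: A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time, *J. Combin. Theory Ser. B* 80, 346–355 (2000).

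[20] Topkis, D. M.: Minimizing a Submodular Function on a Lattice, *Oper. Res.* 26, 305–321 (1978).

[21] Vavasis, S. A.: Local Minima for Indefinite Quadratic Knapsack Problems, *Math. Programming* 54, 127–153 (1992).

[22] Xu, M. and Shames, I.: Global Convergence of a Line-Search Filter Differential Dynamic Programming Method, arXiv:2606.01487 (2026).

[23] Ye, Y.: On the Complexity of Approximating a KKT Point of Quadratic Programming, *Math. Programming* 80, 195–211 (1998).
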